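# A Short Hardness Proof for the Capacity Inverse Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacity inverse minimum cost flow problem asks for the smallest change of arc capacities that makes a prescribed feasible flow optimal. Güler and Hamacher proved that it is NP-complete and APX-hard under the rectilinear ($L_1$) norm, even with unit capacities. We give a shorter proof by a direct reduction from vertex cover. One direction exchanges two units of flow, and the other counts the arcs at a node. Neither residual graphs nor negative cycles are needed, and the instances are bipartite networks with unit capacities and costs 0 and 1. We also recover their approximation preserving reduction from the feedback arc set problem and the polynomial solvability of the Chebyshev ($L_\infty$) case.

**Keywords:** inverse optimization, minimum cost flows, vertex cover, NP-completeness

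## 1 Introduction

In inverse optimization a solution is given, and the data are to be adjusted as little as possible so that it becomes optimal. Heuberger [9] surveys the area. Here the underlying problem lives on a directed graph $G=(N,A)$ with capacities $u\ge 0$, costs $c\ge 0$ and supplies $b$, all rational:

$$
\min \sum_{(i,j)\in A}c_{ij}x_{ij}
\quad\text{subject to}\quad
\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\ \ (i\in N),
\qquad 0\le x\le u. \tag{1}
$$

If the costs are adjusted, the inverse problem is polynomially solvable under the $L_1$ and $L_\infty$ norms, as shown by Ahuja and Orlin [3]. Güler and Hamacher [8] introduced the version in which the capacities are adjusted. Their main result is that its $L_1$ case is NP-complete on unit capacity graphs [8, Theorem 5]. They deduce NP-completeness for general capacities and APX-hardness [8, Corollaries 6 and 8].

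Their proof restates the problem as the destruction of negative cycles in a residual graph. It then transforms a feedback arc set instance in five steps, adding dummy nodes, a source and a sink. Finally it verifies that the cycles correspond and that the result is the residual graph of some flow. Liu and Yao [11] also start from feedback arc sets to obtain hardness under the weighted Hamming distance. Bérczi et al. [5] study the related problem of destroying negative cycles when the weights have arbitrary signs and every arc may be deleted.

Our aim is a proof in which the network and the flow are written down at once and checked directly against (1). From outside it uses only the hardness of vertex cover and, for membership in NP, the polynomial solvability of (1).

Several ingredients have precedents. Splitting each vertex into two nodes joined by an arc is the device by which Karp [10] reduced vertex cover to feedback arc set. Saturated arcs of positive cost already appear in [8], and our Lemma 1 is the counterpart of Proposition 1 there. Our instances are also related to forcing sets of perfect matchings, since the arcs without flow form such a matching. Pachter and Kim [13] connected forcing sets with feedback sets, and Adams, Mahdian and Mahmoodian [1] proved the smallest forcing set problem NP-complete. None of these results is assumed below. The simplification comes from bypassing feedback sets, so that optimality follows from counting arcs rather than from examining all cycles.

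Section 2 defines the problem. Section 3 proves the main theorem and its consequences for approximation. Section 4 briefly treats the Chebyshev norm, and Section 5 concludes.

## 2 Problem Definition

An instance consists of the data of (1) and a feasible flow $\hat x$. A real vector $\hat u$ is *admissible* if $\hat u\ge\hat x$ and $\hat x$ is optimal for (1) with $\hat u$ in place of $u$. The problem is to minimize $\|\hat u-u\|$ over the admissible vectors. As in [8], we write R-IMCF for the $L_1$ case and C-IMCF for the $L_\infty$ case, both with unit weights. The decision version of R-IMCF asks whether some admissible $\hat u$ satisfies $\|\hat u-u\|_1\le k$.

To *close* an arc $a$ is to lower its capacity to $\hat x_a$. Let $u^D$ be the vector obtained from $u$ by closing the arcs of $D\subseteq A$. Although capacities may be raised or changed by fractional amounts, closing arcs is always enough.

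**Lemma 1.** *If $\hat u$ is admissible and $D=\{a:\hat u_a=\hat x_a\}$, then $u^D$ is admissible and $|u^D_a-u_a|\le|\hat u_a-u_a|$ for every arc $a$.*

**Proof:** The inequality holds because $u^D$ agrees with $\hat u$ on $D$ and with $u$ elsewhere. Suppose that some flow $x$, feasible for $u^D$, is cheaper than $\hat x$. For $0<\varepsilon\le 1$, the flow $(1-\varepsilon)\hat x+\varepsilon x$ is also cheaper than $\hat x$. It respects $\hat u$ on $D$, since both $x$ and $\hat x$ do. For small $\varepsilon$ it respects $\hat u$ outside $D$, since $\hat x_a<\hat u_a$ there. This contradicts the admissibility of $\hat u$. □

## 3 Complexity Under the Rectilinear Norm

A *vertex cover* of a simple undirected graph $H=(V,E)$ is a set of vertices meeting every edge. Deciding whether $H$ has a vertex cover of size at most $k$ is NP-complete [10]. Let $d(v)$ denote the degree of $v$.

**Transformation:** For each $v\in V$, take a node $v$ with supply $d(v)$ and a node $v'$ with demand $d(v)$. Insert the following arcs.

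| Arcs | Capacity | Cost | Flow $\hat x$ |
|---|---|---|---|
| a *vertex arc* $(v,v')$ for each $v\in V$ | 1 | 0 | 0 |
| two *edge arcs* $(v,w')$, $(w,v')$ for each $\{v,w\}\in E$ | 1 | 1 | 1 |

The flow $\hat x$ is feasible and costs $2|E|$. Closing an edge arc changes nothing, so only vertex arcs matter. For $S\subseteq V$, let $u^S$ be obtained by closing the arcs $(v,v')$ with $v\in S$. Then $\|u^S-u\|_1=|S|$.

**Lemma 2.** *The vector $u^S$ is admissible if and only if $S$ is a vertex cover of $H$.*

**Proof:** "⇒" Suppose that $S$ misses an edge $\{v,w\}$. Move the two units of flow on $(v,w')$ and $(w,v')$ to $(v,v')$ and $(w,w')$. The new flow is feasible for $u^S$ and costs 2 less than $\hat x$.

"⇐" Consider any flow feasible for $u^S$, and let $v\in S$. The arc $(v,v')$ has capacity 0. Hence $v$ must send $d(v)$ units through its $d(v)$ edge arcs, and $v'$ must receive $d(v)$ units through its $d(v)$ edge arcs. All of these arcs are therefore full. As $S$ is a vertex cover, this accounts for every edge arc. So every feasible flow costs $2|E|$, and $\hat x$ is optimal. □

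**Theorem 3.** *The decision version of R-IMCF is NP-complete. It remains so on bipartite networks with all arcs directed from one side to the other, unit capacities, and costs and prescribed flow values in $\{0,1\}$.*

**Proof:** By Lemma 1, every yes-instance has a set $D$ such that $u^D$ is admissible and $\|u^D-u\|_1\le k$. Such a set can be verified in polynomial time by solving one minimum cost flow problem [2]. Thus the problem is in NP for arbitrary rational data.

The transformation takes polynomial time and produces instances of the stated form. By Lemmas 1 and 2, an admissible vector within distance $k$ of $u$ exists exactly when $H$ has a vertex cover of size at most $k$. □

The same reduction preserves approximation ratios.

**Corollary 4.** *R-IMCF is APX-hard on the instances of Theorem 3, even if every node is incident with exactly four arcs.*

**Proof:** By Lemmas 1 and 2, the optimal value equals the minimum size of a vertex cover. Moreover, every admissible $\hat u$ yields the vertex cover $S=\{v:\hat u_{vv'}=0\}$, with $|S|\le\|\hat u-u\|_1$. Hence an $r$-approximate solution yields an $r$-approximate vertex cover. Minimum vertex cover is APX-complete on cubic graphs [4], and for cubic $H$ every node of the network meets four arcs. □

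This completes the proof of the hardness results. Güler and Hamacher also show that their transformation is an approximation preserving reduction from weighted feedback arc set [8, Lemma 7]. Our network gives this too, when it is built from a digraph.

Let $H=(V,E)$ be a loopless digraph with positive integer vertex weights $\omega_v$. Give the vertex arc $(v,v')$ capacity $\omega_v$, and insert one edge arc $(v,w')$ for each $(v,w)\in E$. The supply of $v$ is its outdegree and the demand of $v'$ is its indegree. All other data are as in the table, so that $\|u^S-u\|_1=\sum_{v\in S}\omega_v$.

**Proposition 5.** *In this network, $u^S$ is admissible if and only if $H-S$ is acyclic.*

**Proof:** "⇒" Suppose that $H-S$ has a directed cycle. For each arc $(v,w)$ of the cycle, move one unit from $(v,w')$ to $(v,v')$. This gives a cheaper feasible flow.

"⇐" Suppose that $x$ is feasible for $u^S$ and cheaper than $\hat x$, and put $T=\{v:x_{vv'}>0\}$. The cost of $x$ is $|E|-\sum_v x_{vv'}$, so $T$ is nonempty. It is also disjoint from $S$. If $v\in T$, then some edge arc $(v,w')$ is not full. The edge arcs into $w'$ then fall short of its demand, so $w\in T$. Thus every vertex of $T$ has a successor in $T$, and $H-S$ contains a cycle. □

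As in Corollary 4, this is a ratio preserving reduction from weighted directed feedback vertex set. For feedback arc set in a loopless digraph $F$ with positive integer arc weights, let $H$ be the line digraph of $F$. Its vertices are the arcs of $F$, with the same weights, and it has an arc from each $(i,j)$ to each $(j,l)$. Then $H-S$ is acyclic exactly when $F-S$ is. Unit weights give unit capacities.

## 4 The Chebyshev Norm

Güler and Hamacher solve C-IMCF greedily in $O(nm^2)$ time, where $n=|N|$ and $m=|A|$ [8, Theorem 9]. Polynomial solvability also follows from Lemma 1 and the standard threshold method for bottleneck problems [7].

**Theorem 6.** *In $O(nm\log m)$ time one can solve C-IMCF or determine that no admissible vector exists.*

**Proof:** For $\lambda\ge0$, let $D_\lambda=\{a:u_a-\hat x_a\le\lambda\}$. Closing additional arcs preserves admissibility, because the set of feasible flows shrinks and still contains $\hat x$. By Lemma 1, an admissible vector within distance $\lambda$ of $u$ therefore exists exactly when $u^{D_\lambda}$ is admissible.

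Binary search among $0$ and the $m$ numbers $u_a-\hat x_a$ finds the least such $\lambda$, or shows that there is none, with $O(\log m)$ optimality tests. A flow is optimal exactly when its residual graph has no negative cycle, and this can be tested in $O(nm)$ time [2]. □

## 5 Conclusions and Future Work

The rectilinear problem contains vertex cover directly. Each vertex contributes one arc that can be closed, and each edge contributes one cheaper exchange that must be prevented. This gives NP-completeness and APX-hardness on bipartite networks with unit capacities and 0–1 costs.

Güler and Hamacher name a constant factor approximation for R-IMCF as a goal. The main theorem of a recent preprint [12] states that unweighted directed feedback vertex set is NP-hard to approximate within any constant factor. We have not checked its proof, and none of the results above depends on it. Granting that theorem, Proposition 5 excludes a polynomial-time constant factor approximation unless P = NP, even with unit capacities. The reduction in [8] would give the same conclusion.

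Directed feedback vertex set does admit an $O(\log n\log\log n)$-approximation [6]. It would be interesting to know whether R-IMCF admits a comparable guarantee on general networks.
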